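# Public Ratings Let Dishonest Advisors Slow the Learning of Trust

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Muller, Irissappane, Zhang and Liu measured unfair rating attacks by the information that a recommendation leaks about a seller. Their advisors do not see each other's ratings. We ask what changes when the ratings are public.

We keep their other assumptions. The seller's integrity is uniformly distributed. Each advisor has $n$ interactions and is independently honest with probability $p>1/(n+1)$. The buyer knows the attacking strategy, and attackers share no secrets.

For fixed $n$ and $p$, we prove that in the worst case $m$ sealed ratings leak $\frac12\log m+O(1)$, while $m$ public ratings leak $\gamma\log m+O(1)$, and we give a formula for $\gamma$. The coefficient is $1/2$ exactly when $p>1/2$, and it drops to $1/4$ at $p=1/2$. It is never below $p/4$, and this bound is asymptotically sharp when first $n\to\infty$ and then $p\to0$. We also determine, up to an additive constant, the effect of withholding an initial batch of ratings.

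**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Intelligent agents

**Keywords:** Trust System; Unfair Rating; Information Leakage; Public Ratings; Learning Rate

## 1. INTRODUCTION

A buyer who has not dealt with a seller relies on advisors, some of whom lie. Wang et al. [13] proposed to judge such a system by the attack that leaves the buyer least informed. They showed that attackers can make a recommendation useless exactly when $p\le1/(n+1)$. The familiar threshold of one half plays no part in that result.

Marketplaces, however, display their ratings. An attacker who arrives late can read what the buyer reads, and can adapt its lie to the current estimate of the seller. Such an attacker knows nothing that the buyer does not, apart from its own experience. *Does publishing the ratings change how fast the buyer learns?*

It does, and the threshold for the change is one half. In the model of [13], with $n$ and $p>1/(n+1)$ fixed and the strategy known to the buyer, we prove the following.

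1) The worst-case leakage of $m$ public ratings is $\gamma\log m+O(1)$, where $\gamma=\int_0^1 dt/(2\kappa(t))$. Here $\kappa(t)$ is the least $k$ for which attackers cannot cancel the first $k$ derivatives of the rating distribution at integrity $t$. For sealed ratings the coefficient is always $1/2$.

2) An optimal attack, up to the $O(1)$ term, needs neither communication nor knowledge of $m$. A sparse sequence of attackers tell the truth, so that the others know where to aim their lies.

3) We have $\gamma=1/2$ for $p>1/2$, $\gamma=1/4$ for $p=1/2$, and $\gamma=1/(2n)$ for $p\le1/n$. In general $p/4\le\gamma\le1/(2\lfloor1/p\rfloor)$. For small $p$ and sufficiently large $n$, the ratio of $\gamma$ to $p/4$ is arbitrarily close to 1.

Leakage $\gamma\log m$ corresponds to a posterior of width about $m^{-\gamma}$, in geometric mean. In the last regime, publication therefore replaces the usual width $m^{-1/2}$ by roughly $m^{-p/4}$.

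## 2. RELATED WORK

The framework of [13] has been extended to colluding attackers [14], to advisors whose behaviour changes over time [15], and to subjective ratings [16]. Nadendla et al. [8] obtained the same zero-leakage threshold for Byzantine sensors. Above that threshold, they minimised Fisher information within a symmetric family of fixed lying matrices. Our attackers instead choose an arbitrary matrix after reading the history.

Glazer et al. [5] show that fake reviews slow learning in a sequential equilibrium model. The closest idea to our attack appears in [17], where early findings and forwarded reports help a coalition of misaligned reviewers to learn the state, which limits the accuracy of a decision. Our attackers pool no findings, and our question is the rate at which a continuous parameter is learned. Vives [12] found polynomially slow learning in a different setting, in which rational agents rely increasingly on public information.

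The coefficient $1/2$ for regular independent samples is classical [2]. So is the rate $m^{-1/(2k)}$ at an isolated parameter where the first $k-1$ derivatives of a likelihood vanish [10]. For a fixed lying matrix such parameters form a null set. With public ratings, attackers can move the singularity towards the true parameter, and we prove that no adaptive attack does essentially better.

## 3. PRELIMINARIES

Logarithms are natural. We write $h$ for differential entropy and $D$ for Kullback–Leibler divergence.

*Definition 1.* (Information leakage) The leakage of $X$ under $Y$ is the mutual information $I(X;Y)=h(X)-h(X|Y)$.

We use the chain rules, Pinsker's inequality, the bound $D(P\|Q)\le\sum_j(P_j-Q_j)^2/Q_j$, and the fact that cross entropy is at least entropy [3]. We also use Hoeffding's inequality [7]: an average of $N$ independent Bernoulli variables deviates from its mean by at least $u$ with probability at most $2e^{-2Nu^2}$.

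*Theorem 1.* (Łojasiewicz inequality [1, Corollary 2.6.7]) Let $d,u\ge0$ be continuous semi-algebraic functions on a compact interval, with $u=0$ wherever $d=0$. Then $d\ge cu^M$ for some $c,M>0$.

The next lemma is the standard resolvability bound (see [6]).

*Lemma 1.* Let $T$ be uniform on $[0,1]$, and let a finite-valued $Y$ have law $\Pi_t$ given $T=t$. If $0<\delta(t)\le1-t$ almost everywhere, then
$$I(T;Y)\le\int_0^1\Big(\log\frac1{\delta(t)}+\sup_{t\le t'\le t+\delta(t)}D(\Pi_t\|\Pi_{t'})\Big)dt .$$

**Proof** The marginal law of $Y$ is at least $\delta(t)$ times the average of $\Pi_{t'}$ over $[t,t+\delta(t)]$. Insert this in $I(T;Y)=\int D(\Pi_t\|P_Y)\,dt$ and use concavity of the logarithm. □

Our lower bounds rest on the fact that a polynomial with a large derivative is small only near its roots.

*Lemma 2.* Let $X$ have a bounded density on $[0,1]$, and let $Y$ be finite-valued. Let $F_0,\dots,F_n$ be real polynomials of degree at most $n$, determined by $Y$. Suppose that $1\le k\le n$, that $\varepsilon>0$, that $0<w(X)\le1$ almost surely, and that
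$$\max_{j,\;1\le l\le k}|F_j^{(l)}(X)|\ge w(X)\ \text{ a.s.},\qquad \mathbf E\max_j|F_j(X)|\le\varepsilon .$$
Then $h(X|Y)\le\frac1k\log\varepsilon+2\,\mathbf E\log\frac1{w(X)}+C_n$, where $C_n$ depends only on $n$.

**Proof** Let $Z$ consist of $0$ and the nearest points in $[0,1]$ to the complex roots of the nonconstant $F_j$. Then $|Z|\le n(n+1)+1$. Put $\zeta=\operatorname{dist}(X,Z)\le1$ and $U=\max_j|F_j(X)|$.

Every root is at distance at least $\zeta$ from $X$. Differentiating the factorisation of $F_j$ gives $|F_j^{(l)}(X)|\le(n/\zeta)^l|F_j(X)|$. Hence $\zeta\le n(U/w(X))^{1/k}$. With $\rho=\varepsilon^{1/k}$, this gives
$$1+\zeta/\rho\le(n+1)(1+U/\varepsilon)/w(X).$$

Now take the cross entropy against the density $\frac1{2\rho|Z|}\sum_{z\in Z}(1+|x-z|/\rho)^{-2}$, which is determined by $Y$. We obtain
$$h(X|Y)\le\log(2\rho|Z|)+2\,\mathbf E\log(1+\zeta/\rho).$$
Finally, $\mathbf E\log(1+U/\varepsilon)\le\log2$ by Jensen's inequality. □

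## 4. THE WORST CASE: MINIMISING LEAKAGE WITH PUBLIC RATINGS

### 4.1 Recommendation Model

The integrity $T$ is uniform on $[0,1]$. Given $T=t$, the advisors' observations $O_1,O_2,\dots$ are independent, with
$$P(O_s=i\mid T=t)=B_i(t)=\tbinom ni t^i(1-t)^{n-i}.$$
Advisor $s$ is independently honest with probability $p$, and then reports $R_s=O_s$. Otherwise it draws $R_s$ from row $O_s$ of a stochastic matrix $a$, using private randomness. As in the extended model of [13], a dishonest advisor may report the truth.

The resulting channel is $W=p\,\mathrm{Id}+(1-p)a$. The possible channels are exactly the stochastic matrices with all diagonal entries at least $p$, which we call *admissible*. The law of the report is
$$P_W(t)=(P_{W,j}(t))_{j=0}^n,\qquad P_{W,j}(t)=\sum_iB_i(t)W_{ij}.$$

The system has an *embargo* $b\ge1$. The first $b$ advisors read nothing, and each later advisor reads all earlier ratings. A *strategy* assigns to each advisor $s$ an admissible matrix $W_s$, as a function of what that advisor reads. Write $R^m=(R_1,\dots,R_m)$, and define
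$$L(m,b)=\inf_{\text{strategies}}I(T;R^m),\qquad 1\le b\le m.$$
Ratings are *public* if $b=1$ and *sealed* if $b=m$. As in [13], using mutual information means that the buyer knows the strategy.

If $p\le1/(n+1)$, the matrix with uniform rows is admissible and $L=0$. From now on, $p>1/(n+1)$. Then no admissible $W$ makes $P_W$ constant. Indeed, the $B_i$ are linearly independent, so such a $W$ would have identical rows, which forces $(n+1)p\le1$.

In this section, $c$, $C$ and $M$ are positive constants depending only on $n$ and $p$.

*Definition 2.* (Flatness) A matrix $W$ is *$r$-flat at $t$* if $P_W^{(l)}(t)=0$ for $1\le l\le r$. The *resistance* $\kappa(t)$ is the least $k\ge1$ such that no admissible matrix is $k$-flat at $t$.

Since $P_W$ is a nonconstant polynomial of degree at most $n$, we have $1\le\kappa\le n$. Each value $\kappa(t)$ is decided by at most $n$ linear feasibility problems. For every $t$, fix an admissible matrix $W^{t}$ that is $(\kappa(t)-1)$-flat at $t$. Put
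$$d_k(t)=\min_{W\text{ admissible}}\ \max_{j,\;1\le l\le k}|P_{W,j}^{(l)}(t)| .$$

*Lemma 3.* There is a finite set $\mathcal E\supseteq\{0,1\}$ such that $\kappa$ is constant on each component of $[0,1]\setminus\mathcal E$. With $u(t)=\operatorname{dist}(t,\mathcal E)$, we have $d_{\kappa(t)}(t)\ge c\,u(t)^M$.

**Proof** Each $d_k$ is continuous by compactness and semi-algebraic by the Tarski–Seidenberg theorem [1]. Its zero set is therefore a finite union of points and intervals. Let $\mathcal E$ contain $0$, $1$ and the boundary points of these sets. Since $\kappa=\min\{k:d_k>0\}$, it is constant on each component. Apply Theorem 1 on the closure of each component. □

### 4.2 What Every Attack Must Leak

Attackers cannot keep their leakage per rating very small unless the buyer's posterior is already narrow. The following proof turns this into a recursion.

*Theorem 2.* Every strategy satisfies
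$$I(T;R^m)\ge\frac12\int_0^1\max\Big\{\log b,\frac{\log m}{\kappa(t)}\Big\}dt-C.$$

**Proof** Fix a component $J$ of $[0,1]\setminus\mathcal E$, on which $\kappa=k$. Work under the law conditioned on $T\in J$, and let $I_s=\log|J|-h(T|R^s)$ be the leakage of $R^s$ under that law. The component is a function of $T$, so the unconditional leakage is at least the average of $I_m$ over components, weighted by length. It suffices to prove
$$I_m\ge\frac{\log m}{2k}-C\qquad\text{and}\qquad I_b\ge\frac{\log b}2-C,$$
because $I_m\ge I_b$.

*First bound.* Let $Q_s$ be the law of $R_s$ given $R^{s-1}$. By the chain rule,
$$\Delta_s:=I_s-I_{s-1}=\mathbf E\,D(P_{W_s}(T)\|Q_s).$$
This is positive, since $P_{W_s}$ is nonconstant and $T$ has a conditional density.

The polynomials $F_j=P_{W_s,j}-Q_{s,j}$ are determined by $R^{s-1}$. Pinsker's inequality gives $\mathbf E\max_j|F_j(T)|\le\sqrt{\Delta_s}$. Apply Lemma 2 with $w=\min(1,d_k)$, for which $\mathbf E\log(1/w(T))\le C$ by Lemma 3. We get $h(T|R^{s-1})\le\frac1{2k}\log\Delta_s+C$, that is,
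$$\Delta_s\ge c\,e^{-2kI_{s-1}} .$$
Consequently $e^{2kI_s}-e^{2kI_{s-1}}\ge2k\Delta_se^{2kI_{s-1}}\ge2kc$. Summing over $s\le m$ proves the first bound.

*Second bound.* The matrices $W_1,\dots,W_b$ are deterministic, and their average $\bar W$ is admissible. Let $N_j$ be the fraction of the first $b$ ratings that equal $j$. Given $T$, it has mean $P_{\bar W,j}(T)$ and variance at most $1/b$. Thus $F_j=P_{\bar W,j}-N_j$ satisfies $\mathbf E\max_j|F_j(T)|\le(n+1)/\sqrt b$.

By compactness of the set of admissible matrices, some $g=P'_{\bar W,j}$ has $|g(t_0)|\ge c$ at some $t_0\in[0,1]$. Taking the product over the complex roots $z$ of $g$,
$$|g(t_0)/g(t)|\le\prod_z\big(1+1/|t-z|\big).$$
The logarithm of each factor has a uniformly bounded integral over $[0,1]$. Hence $w=\min(1,|g|)$ satisfies $\mathbf E\log(1/w(T))\le C$. Lemma 2, with derivative order 1 and $Y=R^b$, proves the second bound. □

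### 4.3 An Attack That Meets the Bound

To use $W^t$, attackers need an estimate of $t$. They can obtain one by telling the truth, but the buyer hears it too. The following schedule balances the two effects.

For $s\ge2$, let $\mathcal S_k(s)$ be the set of perfect $k$-th powers in $[1,s)$. It has at least $s^{1/k}/2$ elements. Let $\bar R_k(s)$ be the average of $R_r/n$ over $r\in\mathcal S_k(s)$.

*Definition 3.* (Beacon strategy) Advisor $s$ uses the identity matrix if $s\le b$ or if $s$ is a perfect $n$-th power. Otherwise it computes $k_s=\kappa(\bar R_n(s))$. It uses the identity if $s$ is a perfect $k_s$-th power, and uses $W^{\tau}$ with $\tau=\bar R_{k_s}(s)$ if not.

*Theorem 3.* The beacon strategy satisfies, for all $m\ge b$,
$$I(T;R^m)\le\frac12\int_0^1\max\Big\{\log b,\frac{\log m}{\kappa(t)}\Big\}dt+C.$$

**Proof** Let $\Pi_t$ be the law of $R^m$ given $T=t$. Fix $t\notin\mathcal E$, and write $k=\kappa(t)$ and $u=u(t)$. Let $0<\delta\le\min(u/2,\,m^{-1/(2k)})$ and $t\le t'\le t+\delta$. All expectations below are taken given $T=t$.

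*Accuracy of the estimate.* Define $\bar O_k(s)$ like $\bar R_k(s)$, with observations in place of ratings. Always $\bar R_n=\bar O_n$. Let $S$ be the last $s\ge2$ with $|\bar O_n(s)-t|\ge u$, or $S=1$ if there is none. Hoeffding's inequality gives
$$\mathbf ES^{2n}\le1+\sum_s2s^{2n}e^{-u^2s^{1/n}}\le Cu^{-C}.$$

For $s>S$ we have $k_s=k$, so all perfect $k$-th powers above $S$ carry truthful ratings. Therefore $|\bar R_k(s)-\bar O_k(s)|\le2Ss^{-1/k}$. Applying Hoeffding's inequality to $\bar O_k(s)$, we obtain
$$\big(\mathbf E|\bar R_k(s)-t|^{2n}\big)^{1/(2n)}\le Cu^{-C}s^{-1/(2k)}.\tag{1}$$

*Cost of one rating.* For admissible $W$ we have $P_{W,j}(t')\ge pB_j(t')\ge p(u/2)^n$. Hence
$$D(P_W(t)\|P_W(t'))\le Cu^{-n}\|P_W(t)-P_W(t')\|^2\le Cu^{-n}\delta^2.\tag{2}$$

A better bound holds for $W=W^\tau$. If $|\tau-t|<u$, then $\kappa(\tau)=k$, and Taylor's theorem gives $\|P_W'(x)\|\le C|x-\tau|^{k-1}$. If $|\tau-t|\ge u$, we use $\|P_W'\|\le C\le C(|\tau-t|/u)^{k-1}$. In both cases,
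$$D(P_W(t)\|P_W(t'))\le Cu^{-3n}\delta^2(|\tau-t|+\delta)^{2k-2}.\tag{3}$$

*Total cost.* By the chain rule,
$$D(\Pi_t\|\Pi_{t'})=\mathbf E\sum_{s\le m}D(P_{W_s}(t)\|P_{W_s}(t')).$$
Use (2) for $s\le\max(b,S)$ and for perfect $n$-th and $k$-th powers. There are at most $b+S+2m^{1/k}$ such rounds. Every other round uses $W^\tau$ with $\tau=\bar R_k(s)$, and we apply (3) and (1). Since $\delta\le s^{-1/(2k)}$,
$$D(\Pi_t\|\Pi_{t'})\le Cu^{-M}\delta^2\Big(b+m^{1/k}+\sum_{s\le m}s^{-(k-1)/k}\Big)\le Cu^{-M}\delta^2\max(b,m^{1/k}),$$
where we may take $M\ge1$. Choose
$$\delta(t)=c\,u(t)^M\max\big(b,m^{1/\kappa(t)}\big)^{-1/2},\tag{4}$$
with $c\le1/2$ small enough that the divergence is at most $1/2$. Lemma 1 completes the proof, because $\log(1/u)$ is integrable. □

The two bounds match, which gives our main result.

*Theorem 4.* Fix $n$ and $p>1/(n+1)$. Uniformly in $1\le b\le m$,
$$L(m,b)=\frac12\int_0^1\max\Big\{\log b,\frac{\log m}{\kappa(t)}\Big\}dt+O(1).$$
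In particular, $L(m,m)=\frac12\log m+O(1)$, and $L(m,1)=\gamma\log m+O(1)$ with
$$\gamma=\gamma(n,p)=\int_0^1\frac{dt}{2\kappa(t)} .$$

**Proof** Combine Theorems 2 and 3. □

The attack also limits estimation for individual sellers.

*Corollary 1.* Under the beacon strategy with public ratings, let $t\notin\mathcal E$, and let $\delta=c\,u(t)^Mm^{-1/(2\kappa(t))}$ as in (4). Every estimator based on $R^m$ errs by at least $\delta/2$ with probability at least $1/4$, either at integrity $t$ or at integrity $t+\delta$.

**Proof** The two laws have divergence at most $1/2$, and so total variation distance at most $1/2$. The events of erring by less than $\delta/2$ at the two integrities are disjoint. □

## 5. ROBUSTNESS ANALYSIS

It remains to evaluate $\kappa$. Fix $t\in(0,1)$ and write $\pi_i=B_i(t)$. Call a vector $(c_i)_{i=0}^n$ *$r$-balanced* if
$$\sum_i\pi_ic_if(i)=\Big(\sum_i\pi_ic_i\Big)\Big(\sum_i\pi_if(i)\Big)$$
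for all polynomials $f$ of degree at most $r$. These vectors form a linear space containing the constants.

For $1\le l\le n$, Leibniz's rule shows that $B_i^{(l)}(t)/B_i(t)$ is a polynomial in $i$ of degree $l$, with leading coefficient $(t(1-t))^{-l}$. Its mean under $\pi$ is zero. Hence, for $r\le n$, **a matrix is $r$-flat at $t$ exactly when all its columns are $r$-balanced**. In other words, no rating may change the first $r$ moments of the observation.

### 5.1 Under Any Level of Honesty

*Theorem 5.* Let $p>1/(n+1)$ and $\nu=\lfloor1/p\rfloor$. For $0<t<1$,
$$\nu\le\kappa(t)\le\min(n,2\nu).$$
If $p>1/2$, then $\kappa(t)=1$. If $p=1/2$, then $\kappa(t)=2$ for all but finitely many $t$.

**Proof** *Lower bound.* Consider the polytope of probability vectors on $\{0,\dots,n\}$ that share their first $\nu-1$ moments with $\pi$. Each vertex has at most $\nu$ nonzero entries. Write $\pi=\sum_v\alpha_v\mu_v$ as a mixture of vertices.

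Given observation $i$, choose $v$ with probability $\alpha_v\mu_v(i)/\pi_i$, and report a uniform element of the support of $\mu_v$. This channel has diagonal entries at least $1/\nu\ge p$, so it is admissible. The law of the observation given any report is a mixture of the $\mu_v$. The channel is therefore $(\nu-1)$-flat.

*Upper bound.* We use the classical Christoffel kernel argument [11]. Suppose that $2q\le n$ and that an admissible $W$ is $2q$-flat. Let $e_0,\dots,e_q$ be the orthonormal polynomials of $\pi$, and put $K(i,j)=\sum_{l\le q}e_l(i)e_l(j)$.

The polynomial $K(\cdot,j)^2/K(j,j)$ has degree at most $2q$ and mean 1. Apply balance to column $j$ and sum over $j$:
$$1=\sum_{i,j}\pi_iW_{ij}\frac{K(i,j)^2}{K(j,j)}\ge p\sum_j\pi_jK(j,j)=p(q+1).\tag{5}$$
This is impossible for $q=\nu$. Together with $\kappa\le n$, it proves the upper bound.

*The case $p>1/2$.* The vector $\beta=(B_i'(t))_i$ is nonzero, and $P_W'(t)=p\beta+(1-p)\beta a$. Its $\ell^1$ norm is at least $(2p-1)\|\beta\|_1>0$.

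*The case $p=1/2$.* Here $n\ge2$ and $\kappa\ge2$. If an admissible $W$ is 2-flat, then (5) holds with equality for $q=1$. Thus every diagonal entry is $1/2$, and $K(i,j)=0$ whenever $i\ne j$ and $W_{ij}>0$. Such a pair exists, and it satisfies
$$(i-nt)(j-nt)+nt(1-t)=0 .$$
This is a quadratic in $t$ with leading coefficient $n^2-n\neq0$. There are finitely many pairs, and so finitely many such $t$. □

At $p=1/2$ a 1-flat attack is easy to describe. Given the public estimate $\tau\in(0,1)$, an attacker whose experience is better than $n\tau$ reports a value $j<n\tau$, with probability proportional to $|B_j'(\tau)|$. An attacker whose experience is worse does the reverse, and one whose experience equals $n\tau$ reports it. This cancels the first-order effect of the honest ratings.

Theorems 4 and 5 give the following values, always with $p>1/(n+1)$.

| Honesty | Coefficient, sealed | Coefficient, public |
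|---|---|---|
| $p>1/2$ | $1/2$ | $1/2$ |
| $p=1/2$ | $1/2$ | $1/4$ |
| $p\le1/n$ | $1/2$ | $1/(2n)$ |
| any $p$ | $1/2$ | between $1/(4\nu)$ and $1/(2\nu)$ |

They also show what an embargo achieves. If $b\le m^{p/2}$, then $L(m,b)=L(m,1)+O(1)$, so a short embargo gains only a constant. If $p\le1/2$ and $b\ge\sqrt m$, then $L(m,b)=L(b,b)+O(1)$. In that case, all the ratings written after a long embargo raise the worst-case leakage by only a constant.

### 5.2 Under Experienced Advisors

Theorem 5 leaves a factor of two, and its lower bound on $\kappa$ is attained when $p\le1/n$. We now show that its upper bound is asymptotically attained when $n$ is large and $p$ is small.

We first solve a Gaussian version of the problem. The idea is to cancel an honest report at $x$ by a comb of false reports around it, with the spacing that the sampling theorem allows.

Let $\varphi$ be the standard normal density. Put $V_r=\{f\varphi:\deg f\le r\}$ and $\omega=\sqrt{2r+1}$. Given $\eta\in(0,1)$, call $x$ *inner* if $|x|\le(1+\eta)\omega$, and *outer* otherwise.

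*Lemma 4.* For each $\eta\in(0,1)$ there is $C_\eta$ such that, for all large $r$, there are numbers $\lambda(x)>0$ and functions $v_x$ on $\mathbb R$, for $x\in\mathbb R$, with the following properties.

1. $g(x)+\lambda(x)\int v_xg=0$ for all $g\in V_r$.
2. For inner $x$, we have $\lambda(x)\le\omega$ and $-1-\eta\le v_x(y)\le\eta+C_\eta/(1+\omega^2(y-x)^2)$. For outer $x$, we have $|v_x|\le1$.
3. $\int_{\rm inner}\lambda\le(\frac14+2\eta)\omega^2$ and $\int_{\rm outer}\lambda\le\eta\omega^2$.
4. On bounded sets of $x$, the function $\lambda$ is piecewise continuous and bounded away from zero, and the $v_x$ are uniformly Lipschitz.

**Proof** The space $V_r$ is spanned by the orthonormal Hermite functions $h_0,\dots,h_r$. They are eigenfunctions of $-\partial^2+y^2$ with eigenvalues $1,3,\dots,\omega^2$. For $g\in V_r$ with $\|g\|_2=1$, it follows that
$$\|g'\|_2^2+\|yg\|_2^2\le\omega^2,\qquad\|g\|_\infty^2\le\|g\|_2\|g'\|_2\le\omega.\tag{6}$$

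*Inner points.* Write $x=\xi\omega$, and set
$$\ell=\frac{2\pi}{\sqrt{(1-\xi^2)_+}+3\eta},\qquad\lambda(x)=\frac\omega\ell,\qquad\psi(z)=\Big(\frac{\sin\eta z}{\eta z}\Big)^2.$$
Then $\lambda\le\omega$, and direct integration gives the first bound in property 3. The Fourier transform of $\psi$ is supported in $[-2\eta,2\eta]$.

For a unit vector $g\in V_r$, put $G(z)=\omega^{-1/2}g(x+z/\omega)$. By (6), the norms $\|G\|_2$, $\|G'\|_2$ and $\|G\|_\infty$ are at most 1. We claim that, uniformly in $g$ and inner $x$,
$$\ell\sum_{i\in\mathbb Z}\psi(i\ell)G(i\ell)-\int\psi G\longrightarrow0\qquad(r\to\infty).\tag{7}$$

Along any sequence we can pass to a subsequence on which $\xi\to\xi_*$, $\ell\to\ell_*$, and $G\to G_*\in L^2$ locally uniformly. Rescaling the eigenvalue bound gives
$$\big\|\big(-\partial^2+(\xi+z/\omega^2)^2\big)^qG\big\|_2\le1\qquad\text{for every integer }q\ge0 .$$
Testing against smooth compactly supported functions and passing to the limit, we get $\|(-\partial^2+\xi_*^2)^qG_*\|_2\le1$ for every $q$. Hence the Fourier transform of $G_*$ is supported in $\{\theta:\theta^2+\xi_*^2\le1\}$.

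The transform of $\psi G_*$ is therefore supported strictly inside $(-2\pi/\ell_*,2\pi/\ell_*)$. By Poisson summation, the expression in (7) vanishes for $G_*$ and $\ell_*$. Since $\psi(z)=O_\eta((1+z^2)^{-1})$ and $\ell$ is bounded above and below, dominated convergence proves the claim.

Next we smooth all teeth of the comb except the central one. Let $\chi$ be a fixed Lipschitz probability density supported in $|z|\le\eta^4/100$, and put
$$w(z)=\ell\sum_{i\ne0}\psi(i\ell)\chi(z-i\ell)-\psi(z).$$
Then $-1\le w(z)\le C_\eta/(1+z^2)$. As $\|G'\|_2\le1$, smoothing changes each value $G(i\ell)$ by at most $\eta^2/10$. Also $\ell\sum_i\psi(i\ell)=\pi/\eta$, by Poisson summation. Together with (7), this gives $|\ell G(0)+\int wG|\le\eta$ for large $r$.

Equivalently, the functional
$$g\mapsto g(x)/\lambda(x)+\int w(\omega(y-x))g(y)\,dy$$
has norm at most $\eta/\sqrt\omega$ on $V_r$. By (6), it is integration against some $e_x\in V_r$ with $\|e_x\|_\infty\le\eta$. Set $v_x(y)=w(\omega(y-x))-e_x(y)$. Properties 1 and 2 follow.

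*Outer points.* Let $K(x,y)=\sum_{l\le r}h_l(x)h_l(y)$. Set $\lambda(x)=\sqrt{\omega K(x,x)}$ and $v_x=-K(x,\cdot)/\lambda(x)$. Property 1 is the reproducing property of $K$, and (6) gives $|v_x|\le1$.

Multiplication by $y$ maps $V_l$ into $V_{l+1}$ with norm at most $\sqrt{2l+1}$. Hence $\int x^{2q}K(x,x)\,dx\le\omega^2(\omega^2+2q)^q$ for every integer $q\ge1$. By Cauchy–Schwarz,
$$\int_{\rm outer}\lambda\le2\omega^2(1+2q/\omega^2)^{q/2}(1+\eta)^{-q}.$$
Choosing $q$ large, and then $r$ large, proves the second bound in property 3.

Property 4 follows from the formulas, since bounded subsets of the finite-dimensional space $V_r$ are uniformly Lipschitz. □

*Theorem 6.* For every $\varepsilon>0$ there is $p_0>0$ such that, for all $0<p<p_0$,
$$\frac p4\le\liminf_{n\to\infty}\gamma(n,p)\le\limsup_{n\to\infty}\gamma(n,p)\le(1+\varepsilon)\frac p4 .$$

**Proof** The first inequality follows from Theorem 5. For the last, fix $\eta\in(0,1)$, a large $r$, and $t\in(0,1)$, and let $n\to\infty$. We construct an $r$-flat channel with a large diagonal.

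Put $\sigma=\sqrt{nt(1-t)}$ and $x_i=(i-nt)/\sigma$. We use two forms of the de Moivre–Laplace theorem [4, 9]. First, $\sigma\pi_i-\varphi(x_i)\to0$ uniformly in $i$. Second, the law of $x_i$ under $\pi$ converges to the standard normal law, together with all its moments.

*Correcting moments.* The matrix $\big(\sum_i\pi_i\varphi(x_i)x_i^{l+l'}\big)_{0\le l,l'\le r}$ converges to a positive definite matrix. Therefore, for large $n$, every linear functional $\Lambda$ on polynomials of degree at most $r$ has a representation
$$\Lambda(f)=\sum_i\pi_ie(i)f(x_i),\qquad\max_i|e(i)|\le C_r\max_{0\le l\le r}|\Lambda(y^l)|.\tag{8}$$
Here $e(i)$ is the value at $x_i$ of a suitable element of $V_r$, and $C_r$ does not depend on $n$. Choose $A>(1+\eta)\omega$ so that $C_r\sum_{|x_j|>A}\pi_j|x_j|^r\le1$ for all large $n$.

*Columns with $|x_j|\le A$.* Put $\lambda_j=\lambda(x_j)/\sigma$ and
$$\Lambda_j(f)=\pi_jf(x_j)/\lambda_j+\sum_i\pi_iv_{x_j}(x_i)f(x_i).$$
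By the two limit theorems and properties 1, 2 and 4, we have $\Lambda_j(y^l)\to0$ uniformly over these $j$ and $l\le r$. For large $n$, (8) represents $\Lambda_j$ by a vector $e_j$ with $|e_j|\le\eta$. Define
$$U_{ij}=\mathbf 1_{i=j}+\lambda_j\big(1+2\eta+v_{x_j}(x_i)-e_j(i)\big).$$

*Columns with $|x_j|>A$.* Put $\lambda_j=C_r\pi_j|x_j|^r$. By (8), the functional $f\mapsto\pi_jf(x_j)$ is represented by a vector $e_j$ with $|e_j|\le\lambda_j$. Define
$$U_{ij}=\mathbf 1_{i=j}+\lambda_j-e_j(i).$$

In both cases $U_{ij}\ge\mathbf 1_{i=j}$. Moreover, $\sum_i\pi_iU_{ij}f(x_i)$ is a fixed multiple of $\sum_i\pi_if(x_i)$ for $\deg f\le r$. So every column is $r$-balanced.

*Row sums.* In any row, the indicator terms contribute 1, and the other terms with $|x_j|>A$ contribute at most 2. By properties 2 and 3 and convergence of Riemann sums, the outer columns with $|x_j|\le A$ contribute at most $5\eta\omega^2+o(1)$. The inner columns contribute at most
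$$(1+4\eta)\big(\tfrac14+2\eta\big)\omega^2+o(1)+\frac{C_\eta\omega}{\sigma}\sum_{j}\frac1{1+\omega^2(x_i-x_j)^2}.$$
The last term is at most $C_\eta(\pi+\omega/\sigma)$. Thus, if $r$ is large in terms of $\eta$ alone and $n$ is large, every row sum is at most
$$\Gamma=\big(\tfrac14+17\eta\big)(2r+1).$$

Divide $U$ by $\Gamma$, and add each row's deficit to column 0. The vector of deficits is nonnegative. It is also $r$-balanced, being a constant vector minus a sum of balanced vectors. We obtain a stochastic matrix that is $r$-flat at $t$ and has diagonal entries at least $1/\Gamma$.

For small $p$, take the largest $r$ with $\Gamma\le1/p$. The matrix is then admissible, so for every $t\in(0,1)$,
$$\liminf_{n\to\infty}\kappa(t)\ge r+1\ge\frac{2}{(1+68\eta)p}-1 .$$
Since $0<1/\kappa\le1$, the reverse Fatou lemma bounds $\limsup_n\gamma(n,p)$ by half the reciprocal of the right-hand side. Choosing $\eta$ small, and then $p_0$ small, proves the theorem. □

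## 6. CONCLUSION AND FUTURE WORK

We determined, up to an additive constant, the worst-case leakage of many ratings in the model of [13] when advisors can read earlier ratings. Above the zero-leakage threshold, sealed ratings always give the buyer the classical learning rate. Public ratings do so exactly when an advisor is more likely to be honest than not. Otherwise, attackers can use occasional truthful ratings to coordinate their lies, and the buyer's posterior narrows polynomially more slowly.

The results concern $m\to\infty$ with $n$ and $p$ fixed, and the additive constant depends on both. For intermediate parameters, $\kappa$ is given by linear programs rather than by a closed form. We also assumed that the buyer knows the strategy. Attackers who share a secret random choice of strategy, and systems that publish only a summary score, remain to be analysed.
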